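# Causal Imitation of a Contracting Expert at Nearly the Unconfounded Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When demonstrations are corrupted by temporally correlated noise, past states can serve as instruments for recovering the expert. Existing guarantees for this approach scale with a measure of ill-posedness that is typically infinite for nonparametric policy classes. We show that this cost can be removed when the expert's closed loop is a sufficiently smooth, invertible contraction. Our algorithm, `DetaIL`, replays a candidate policy's residuals through the dynamics and uses the instrument at many lags. For a $\beta$-smooth policy ($\beta\ge2$) that is unknown on a bounded region of $\mathbb R^d$, its error on each fixed instance is at most $n^{-\beta/(2\beta+d)+o(1)}$. This is the exponent of regression without confounding. We assume that actions enter the dynamics additively, that the disturbance has finite memory and a mildly regular density, and that the instrument satisfies two qualitative completeness conditions. The noise law is otherwise unknown. In contrast, if only the usual conditional moment restriction is assumed of the instrument's exogeneity, every learner has logarithmic error on some instance.

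## 1. Introduction

A pilot who demonstrates in persistent wind leaves a misleading record. One gust moves the vehicle and also perturbs the next action, so regressing actions on states does not recover the pilot's policy. Swamy et al. (2022) called this *temporally correlated noise* (TCN). They observed that a state recorded before the gust began is an instrumental variable, which makes an interactive expert unnecessary.

How much data does this substitution cost? Their bound on the imitation gap is proportional to an ill-posedness factor $\kappa(\Pi)$, and so is the later bound of Shao et al. (2025). The difficulty is that a lagged state predicts the present state only up to the intervening noise. Features of the policy finer than this blur are almost invisible to it. With Gaussian blur, standard nonparametric instrumental variable regression (IVR) converges at a logarithmic rate (Chen & Reiss, 2011). Halving the error then means raising the number of demonstrations to a power.

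A demonstration, however, contains more than one instrument–state–action triple. Suppose that we knew the last $k$ disturbances. If the expert is stabilizing, the remaining uncertainty about the present state would be exponentially small in $k$. The influence of an instrument placed just before those $k$ steps would shrink by a comparable factor. The main idea of this paper is that ***a contracting closed loop supplies a copy of the instrument at every spatial scale, so no single copy has to resolve detail finer than its own blur.***

We make three contributions.

**1. We identify why lagged instruments need not be ill-posed.** In a scalar Gaussian loop, the usual ill-posedness over square-integrable policies is infinite. Its multi-lag analogue is within a constant factor of the value for linear policies (Proposition 3.1).

**2. We attain the unconfounded exponent.** Under the assumptions of Section 4, `DetaIL` has error $n^{-\beta/(2\beta+d)+o(1)}$ for nonlinear closed loops in any dimension (Theorem 5.1). It neither observes the noise nor fits a model of it. No quantitative strength is assumed of the instrument. Its strength affects the sample size at which the rate takes hold, but not the exponent.

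**3. We show that conditional moment restrictions cannot give this.** If the noise is only mean-independent of the lagged history, the rate is logarithmic even for a scalar contracting expert and a complete instrument (Theorem 6.1).

## 2. Related Work

**Imitation Learning under TCN.** `DoubIL` and `ResiduIL` (Swamy et al., 2022) solve a conditional moment restriction. Shao et al. (2025) extend the approach to history-dependent policies and show that ill-posedness increases with the noise horizon. Both analyses allow more general dynamics than ours, and both leave ill-posedness in the bound. Zeng et al. (2025) test the independence of a residual and a past state in order to select a valid lag, and then apply the same kinds of estimator. Without confounding, incremental stability has been used to control compounding errors (Pfrommer et al., 2022). Here stability also provides statistical information.

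**Instrumental Variable Regression.** Completeness identifies the nonparametric model (Newey & Powell, 2003), and the smoothing of the first stage determines the rate (Hall & Horowitz, 2005; Chen & Reiss, 2011). The closest work to ours strengthens mean independence to independence (Dunker et al., 2014; Centorrino et al., 2019). The contrast of conditional expectations in (2) is adapted from that work, as is the conditional completeness in Assumption 4(b). Those papers study one static equation and regularize it as an ill-posed problem. Our gain comes from combining many such equations through the dynamics.

**Control Functions and Whitening.** Regression rates are available in triangular models whose first-stage error controls for the confounder (Newey et al., 1999). They are also available in time series models whose errors can be whitened by a linear filter (Linton & Mammen, 2008). We assume neither structure.

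## 3. A Brief Review of Ill-Posedness

Let $\Delta=\pi_E-\pi$ be the error of a policy $\pi$. Let $Z_t$ be the record up to state $s_{t-H}$, where $H$ bounds the memory of the noise. IVR minimizes a projected error, and $\kappa$ converts it back:

$$
\mathrm{PRMSE}(\pi)^2=\mathbb E\big|\mathbb E[\Delta(s_0)\mid Z_0]\big|^2,\qquad
\kappa(\Pi)=\sup_{\pi\in\Pi}\frac{(\mathbb E|\Delta(s_0)|^2)^{1/2}}{\mathrm{PRMSE}(\pi)}. \tag{1}
$$

To see how much the projection loses, consider the loop $s_{t+1}=\lambda s_t+v_t$ with $0<\lambda<1$ and i.i.d. Gaussian $v_t$. The projection shrinks the Hermite polynomial of degree $l$ by $\lambda^{Hl}$, so $\kappa=\infty$ over square-integrable policies.

Now let $W_t=(v_t,v_{t+1},\dots)$. Measure what the instrument at each lag adds to the later disturbances:

$$
\mathrm S(\Delta)^2=\sum_{k\ge0}\mathbb E\Big(\mathbb E[\Delta(s_0)\mid Z_{-k},W_{-k}]-\mathbb E[\Delta(s_0)\mid W_{-k}]\Big)^2. \tag{2}
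$$

For centered $\Delta$, the term $k=0$ is the squared PRMSE.

**Proposition 3.1.** *In this Gaussian loop, with the supremum over nonzero centered square-integrable $\Delta$,*

$$
\lambda^{-H}\sqrt{1-\lambda^2}\ \le\ \sup_\Delta\frac{(\mathbb E\Delta(s_0)^2)^{1/2}}{\mathrm S(\Delta)}\ \le\ \lambda^{-H-1}\sqrt{1-\lambda^2}.
$$

*Linear $\Delta$ attains the lower bound.*

All proofs are in Appendix A. Persistence still costs a factor $\lambda^{-H}$, but that factor is no longer raised to the degree of the error. To obtain a learning guarantee we must handle nonlinear loops, dependent noise, and the fact that $W_t$ is unobserved.

## 4. Finite-Memory Confounding in a Stable Loop

States $s_t\in\mathbb R^d$ and actions $a_t\in\mathbb R^{d_a}$ obey

$$
a_t=\pi_E(s_t)+\xi_t,\qquad s_{t+1}=F(s_t)+Ba_t+\eta_t. \tag{3}
$$

The learner knows $F$, the matrix $B$, and an integer $H\ge1$. The disturbance $\eta_t$ may be zero, and it may be correlated with the action noise $\xi_t$. Put $G_\pi=F+B\pi$, $G=G_{\pi_E}$ and $v_t=B\xi_t+\eta_t$, so that $s_{t+1}=G(s_t)+v_t$.

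The learner receives $n$ independent records $(s_t,a_t)_{-T\le t\le0}$ of the stationary process, with $T\ge2\log^2 n$. In particular, there is no unconfounded initial state. Throughout, $\log$ has base 2, $\|\cdot\|$ is the Lebesgue $L^2$ norm, and $\hat f$ is the unitary Fourier transform of a function $f$.

The class $\Pi$ contains $\pi_E$. Differences of its members vanish outside a closed ball $K$ and are uniformly bounded in $C^2$. We discard every $\pi$ for which $G_\pi$ is not 1-Lipschitz.

Let $\mathcal F_t=\sigma((\xi_i,v_i):i<t)$, which is the information in the record up to $s_t$. Let $Z_t=(s_i,a_{i-1})_{i\le t-H}$ and $W_t=(v_i)_{i\ge t}$.

**Assumption 1 (Finite memory).** The process $(\xi_t,v_t)$ is stationary, has all exponential moments, and satisfies $\mathbb E\xi_0=0$. Its values at times $t<-H$ are independent of its values at times $t\ge0$.

**Assumption 2 (Contracting expert).** For some $0<\lambda_-\le\lambda_+<1$,
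$$\lambda_-|x-x'|\le|G(x)-G(x')|\le\lambda_+|x-x'|.$$
The map $G$ is $C^r$ with bounded derivatives of orders $1,\dots,r$, where $r\ge2$. If $d>1$, then $\lambda_+^r<\lambda_-$.

The last inequality holds for some $r$ whenever $G$ has bounded derivatives of all positive orders.

**Assumption 3 (Regular noise).** Given $\mathcal F_{-1}$, the state $s_0$ has a density $q$ with $\|q\|_\infty,\mathrm{Lip}(q)\le\bar q$ for a constant $\bar q$. The marginal density $\rho=\mathbb Eq$ is positive on $K$. For some $\gamma\in(1,2]$, the function $\nu(y)=q(y)\,\mathbb E[\xi_0\mid\mathcal F_{-1},s_0=y]$ satisfies $\mathbb E\int|\omega|^{2\gamma}|\hat\nu(\omega)|^2d\omega<\infty$.

The bias of behavioral cloning is $\mathbb E\nu/\rho$. It may be much rougher than the policy, so smoothness does not separate the two.

**Assumption 4 (Complete instrument).**

(a) If $f\in L^2$ vanishes outside $K$ and $\mathbb E[f(s_0)\mid Z_0]=0$, then $f=0$.

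(b) For almost every $w$, the following holds conditionally on $W_0=w$. The state $s_0$ has a density, and $\mathbb E[\psi(s_0)\mid Z_0]$ is nonconstant for every nonconstant continuous $\psi$ of polynomial growth. If $d=1$, this is required only for strictly monotone $\psi$.

Part (a) is the usual identification condition for IVR. Neither part involves a rate. The assumptions cover the noise model of Swamy et al. (2022) in a fully actuated system, as well as noise that is nonlinear in its innovations.

**Proposition 4.1.** *Let $B=I$ and $\eta=0$, and let Assumption 2 hold. Then Assumptions 1, 3 and 4 hold in each of the following cases.*

*(i) $\xi_t=\sum_{i=t-H}^tu_i$, for any $d$ and $H$. The $u_i$ are i.i.d. and centered, with all exponential moments. Their density $p$ is positive, bounded and Lipschitz, $\hat p$ has no zeros, and $p(u)$ and $up(u)$ have two square-integrable derivatives. Nondegenerate Gaussians qualify.*

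*(ii) $d=H=1$, $G'>0$, and $\xi_t=u_t+h(u_{t-1})$ with i.i.d. standard Gaussian $u_t$. Here $h$ is any $C^2$ function with $h''$ bounded, $0\le h'\le\sup h'<1$, and $\mathbb Eh(u_0)=0$.*

## 5. The Expert Is in the `DetaIL`: An Algorithm Based on Replay

`DetaIL` subjects each candidate in a finite set $\Pi_n\subset\Pi$ to tests whose means vanish at the expert. Ordinary instrumental moments detect coarse errors, and replay tests detect fine ones.

### 5.1 The Tests

Fix a countable dictionary of bounded Lipschitz functions that is dense in $L^4$ of every probability law on every Euclidean space. Compactly supported piecewise linear functions with rational data will do.

A *probe* consists of a rational $\tau\in(0,1)$, an integer $m\geq1$, and finitely many pairs $(x_i,g_i)$. Here $x_i\in\mathbb Q^d$, and $g_i(Z,W)$ is a dictionary function of the last $m$ entries of $Z$ and the first $m$ entries of $W$. Enumerate the probes. The *size* of a probe is the maximum of its index, $1/\tau$, $m$, its number of pairs, and all $e^{|x_i|}$, $\|g_i\|_\infty$ and $\mathrm{Lip}(g_i)$. The size of a single dictionary function is defined likewise.

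**Coarse tests.** These are the coordinates of $g(Z_0)(a_0-\pi(s_0))$, for dictionary functions $g$ of size at most $\log n$.

**Replay tests.** Choose a challenger $\pi'\in\Pi_n\setminus\{\pi\}$, a probe of size at most $\log n$, and a frequency $\Lambda=2^j$ with $1\le j\le\log n$.

Compute the residuals $v^\pi_t=s_{t+1}-G_\pi(s_t)$, and let $W^\pi_t=(v^\pi_i)_{i\ge t}$. Let $y_k(x)$ be the state reached at time 0 by starting from $x$ at time $-k$ and iterating $x\leftarrow G_{\pi'}(x)+v^\pi_t$. For $\omega\in\mathbb R^d$, define

$$
\varphi_k(x)=\omega\cdot(y_k(x)-y_k(0)),\qquad \|\varphi\|_*=\sup_xe^{-|x|}|\varphi(x)|,\qquad
\zeta_k=\zeta\Big(\frac{-\log\|\varphi_k\|_*}{\tau j}\Big),
$$

where $\zeta(u)=(1-|2u-3|)_+$. The weight $\zeta_k$ selects lags with $\Lambda^{-2\tau}<\|\varphi_k\|_*<\Lambda^{-\tau}$. At these lags, a wave of frequency $\omega$ in the present state has become a slowly varying function of the past state.

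Pair the record with an independent one, whose instruments are $\tilde Z_t$, and put
$$\bar g_{k,i}=g_i(Z_{-k},W^\pi_{-k})-g_i(\tilde Z_{-k},W^\pi_{-k}).$$
Let $\chi_j(\omega)=\chi(|\omega|/\Lambda)$, where $\chi$ is a fixed Lipschitz function with $1_{[1,2]}\le\chi\le1_{[1/2,4]}$. Define

$$
A^{\pi,\pi'}(\omega)=\mathrm i\,\chi_j(\omega)\sum_{k=m+1}^{j^2}e^{\mathrm i\omega\cdot(y_k(0)-s_0)}\,\frac{\zeta_k}{\|\varphi_k\|_*^2}\sum_i\bar g_{k,i}\,\varphi_k(x_i), \tag{4}
$$

where terms with $\varphi_k=0$ are zero. Write $A(D)f$ for the function with Fourier transform $A\hat f$. The test statistic is

$$
\Psi=\Lambda^{-4\tau}\,\mathrm{Re}\big[(a_0-\pi(s_0))\cdot(A^{\pi,\pi'}(D)f)(s_0)\big],\qquad f=\frac{\pi'-\pi}{\|\pi'-\pi\|}. \tag{5}
$$

Fourier inversion at $s_0$ cancels the factor $e^{-\mathrm i\omega\cdot s_0}$ in (4). Thus the action residual is multiplied only by functions of replayed states, residuals and instruments.

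> **Algorithm 1: `DetaIL`**
>
> **Input:** $n$ demonstrations, dynamics $(F,B)$, lag $H$, finite set $\Pi_n$.
>
> 1. Split the demonstrations into $\lfloor n/2\rfloor$ pairs.
> 2. For each $\pi\in\Pi_n$, estimate the mean of each of its tests by median-of-means. Use $\lceil8\ln(nN_{\rm test})\rceil$ blocks, where $N_{\rm test}$ is the total number of tests.
> 3. **Output** the policy $\hat\pi$ whose largest absolute estimate is smallest.

### 5.2 From Tests to Policy Error

**Theorem 5.1.** *In the model of Section 4, let Assumptions 1–4 hold. Let $n^{-1/2}\le\epsilon_n\to0$, and let $\Pi_n$ be an $\epsilon_n$-cover of $\Pi$ in supremum norm with $\log|\Pi_n|=O(n\epsilon_n^2)$. For every $\alpha>0$ and all sufficiently large $n$, with probability at least $1-1/n$,*

$$\|\hat\pi-\pi_E\|\le n^\alpha\epsilon_n .$$

*The threshold on $n$ depends on $\alpha$ and on the instance. In particular, if differences of policies are uniformly bounded in $C^\beta$ with $\beta\ge2$, the error is at most $n^{-\beta/(2\beta+d)+\alpha}$.*

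The exponent $\beta/(2\beta+d)$ is the optimal one for regression without confounding (Stone, 1982). The algorithm uses only $O(\log^2n)$ steps of each demonstration, so counting steps instead of demonstrations leaves the exponent unchanged.

The proof rests on two lemmas, both under Assumptions 1–4. Let $A^\star=A^{\pi_E,\pi_E}$, and for real vector-valued $u$ define
$$\mathcal E(u)=\mathrm{Re}\,\mathbb E[u(s_0)\cdot(A^\star(D)u)(s_0)].$$
We write "poly" for a factor bounded by a fixed polynomial in $j$ and the size of the probe.

**Lemma 5.2 (Residuals can replace the noise).** *Let $\Delta=\pi_E-\pi$. Every replay test has $|\mathbb E\Psi|\le\mathrm{poly}\cdot\|\Delta\|$ and $\mathbb E\Psi^2\le\mathrm{poly}\cdot\log^2n$. If $\|\pi'-\pi_E\|_\infty\le\epsilon\le\|\Delta\|$, then*

$$
\Big|\Lambda^{4\tau}\mathbb E\Psi-\frac{\mathcal E(\Delta)}{\|\Delta\|}\Big|\le\mathrm{poly}\cdot\Lambda^{4\tau}\big(\epsilon+\Lambda\|\Delta\|^2+\Lambda^{1-\gamma}\|\Delta\|\big).
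$$

**Lemma 5.3 (Every high-frequency band is visible).** *Let $\mu=\log\lambda_+/\log\lambda_-\in(0,1]$. For each rational $\tau\in(0,1)$ there is a single probe with that $\tau$ such that, for all large $j$ and all real $u\in L^2$ vanishing outside $K$,*

$$
\mathcal E(u)\ge\int_{\Lambda\le|\omega|\le2\Lambda}|\hat u|^2-C\Lambda^{5\tau-\mu/2}\|u\|^2 .
$$

The lemmas leave only a fixed range of low frequencies. On that range, completeness costs a constant.

Taking $F=0$ and $B=I$ makes Theorem 5.1 a result about nonparametric autoregression with $H$-dependent errors. The theorem also gives a simulator-free method. Treat $(s_{t+1},a_t)$ as the action and $(G,\pi_E)$ as the policy, with $F=0$ and $B=[I\ \ 0]$. The conditions of Section 4 must then hold for this augmented problem.

### 5.3 From Policy Error to Performance

Let $J(\pi)$ be the expected total reward over $T'$ steps when $\pi$ takes over from the expert at time 0 and the same noise process continues.

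**Corollary 5.4.** *Under the hypotheses of Theorem 5.1, suppose that the reward and $\pi_E$ are Lipschitz. On the event of that theorem, $|J(\pi_E)-J(\hat\pi)|\le CT'n^\alpha\epsilon_n$ for every horizon $T'$.*

## 6. The Limits of Conditional Moment Restrictions

The objective (1) uses the exogeneity of the instrument only through $\mathbb E[\xi_0\mid Z_0]=0$. This restriction cannot support a polynomial rate, even with whole trajectories.

**Theorem 6.1.** *Let $d=H=1$ and $\beta\ge2$. There is a family of instances of (3), with policy differences supported in $[0,1]$ and uniformly bounded in $C^\beta$, that has the following properties. Each instance satisfies Assumptions 2, 3 and 4(a), and satisfies Assumption 1 with independence replaced by $\mathbb E[\xi_0\mid Z_0]=0$. For every learner that sees $n$ demonstrations of length at most $n$, some fixed instance has*

$$\limsup_{n\to\infty}\ \mathbb P\big(\|\hat\pi-\pi_E\|\ge(\log n)^{-\beta-1}\big)\ge\tfrac12 .$$

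The moving-sum model of TCN has full independence beyond lag $H$. Reducing it to a moment restriction discards the information on which Theorem 5.1 relies.

## 7. Conclusion

Under Assumptions 1–4, temporally correlated noise does not worsen the exponent at which a contracting expert can be learned offline. The result is statistical and asymptotic. Algorithm 1 searches over a cover, and we give no bound on the sample size at which the rate begins. Proposition 3.1 suggests that this size grows quickly with $H$. Our proof also needs a disturbance with a full-dimensional density, so deterministic underactuated systems remain open.

## A. Proofs

Constants $c,C>0$ may depend on the instance and change between lines. The stationary state satisfies $|s_0|\le\sum_{l\ge0}\lambda_+^l(|G(0)|+|v_{-l-1}|)$, so it has all exponential moments. The image of $G$ is open and closed, so $G$ is a diffeomorphism of $\mathbb R^d$. We write $\mathbb E_w$ for expectation given $W_0=w$.

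### A.1 Proof of Proposition 3.1

Put $x_k=1-\lambda^{2k}$. Conditioning on $W_{-k}$ explains a fraction $x_k$ of the variance of $s_0$. Adding $Z_{-k}$ explains a further fraction $\lambda^{2(k+H)}$.

Gaussian conditioning that explains a fraction $x$ maps the normalized Hermite polynomial $h_l$ to a variable with second moment $x^l$, and different degrees stay orthogonal. Hence $\mathrm S^2$ is diagonal in this basis, with

$$\mathrm S(h_l)^2=\sum_{k\ge0}\big[(x_k+\lambda^{2(k+H)})^l-x_k^l\big].$$

For $l=1$ this equals $\lambda^{2H}/(1-\lambda^2)$. For all $l,k\ge1$, convexity bounds the $k$-th term below by

$$
lx_k^{l-1}\lambda^{2(k+H)}=\frac{\lambda^{2H+2}}{1-\lambda^2}\,lx_k^{l-1}(x_k-x_{k-1})\ge\frac{\lambda^{2H+2}}{1-\lambda^2}(x_k^l-x_{k-1}^l).
$$

The last differences sum to 1. ∎

### A.2 Proof of Proposition 4.1

Assumption 1 is immediate in both cases.

**(i)** We have $\xi_t-\xi_{t-1}=u_t-u_{t-H-1}$. Thus $(\xi_i)_{i\le t}$ determines $u_t-u_{t-l(H+1)}$ for all $l$, and averaging over $l$ recovers $u_t$. So $\mathcal F_t=\sigma(u_i:i<t)$ up to null sets. The same argument run forward gives $\sigma(W_0)=\sigma(u_i:i\ge-H)$. Assumption 3 holds with $\gamma=2$, because $q(y)=p(y-z)$ and $\nu(y)=p(y-z)(y-z+z')$ for square-integrable $\mathcal F_{-1}$-measurable $z,z'$.

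Add a vector $x$ to $u_{t-H-1}$ and subtract it from $u_{t-H-2}$. This adds $x$ to $\xi_{t-1}$, subtracts it from $\xi_{t-H-2}$, and changes no other $\xi_i$. The state $s_t$ becomes $x$ plus a contraction of $x$, which is a diffeomorphism of $\mathbb R^d$. Condition on the sum of these two innovations and on all the others. It follows that $s_t$ has a positive density given $(u_i)_{i\ge t-H}$. Since $s_0$ is a function of $(Z_0,W_0)$, taking $t=0$ proves 4(b).

For 4(a), let $y=(s_{-H+1},\xi_{-H+1},\dots,\xi_{-1})\in\mathbb R^{Hd}$. Then $s_0$ is the last block of $y$ plus a function of the other blocks. Write $y=z+U$, where $U$ lists the partial sums of $u_{-H},\dots,u_{-1}$ and $z$ is a function of $Z_0$. The last $H-1$ blocks of $z$ are an invertible linear function of $u_{-2H+1},\dots,u_{-H-1}$. Given these, the first block has a positive density, by the preceding paragraph with $t=-H$.

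So $\mathbb E[f(s_0)\mid Z_0]=0$ implies $\mathbb Ef(s_0(z+U))=0$ for Lebesgue-almost every $z$. The same holds for each mollification of $f$, which is bounded. Wiener's theorem states that a bounded function is zero if its convolution with an integrable function whose Fourier transform has no zeros is zero. The density of $U$ is such a function. Hence every mollification vanishes, and $f=0$.

**(ii)** The recursion $u_t=\xi_t-h(u_{t-1})$ contracts, so again $\mathcal F_t=\sigma(u_i:i<t)$. Write $s_0=z+u_{-1}$ with $z=G(s_{-1})+h(u_{-2})$. Given the earlier innovations, $z$ is an increasing diffeomorphic function of $u_{-2}$. It therefore has a positive density, and it is independent of $(u_{-1},W_0)$.

With $p$ the Gaussian density, $q=p(\cdot-z)$ and $\nu=(ph)(\cdot-z)$, which gives Assumption 3. Injectivity of Gaussian convolution gives 4(a). For strictly monotone $\psi$, the map $z\mapsto\mathbb E_w\psi(z+u_{-1})$ is strictly monotone, which gives 4(b). ∎

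### A.3 Proof of Lemma 5.2

**Validity.** For any $\pi''\in\Pi$,

$$\mathbb E[\xi_0\cdot(A^{\pi_E,\pi''}(D)f)(s_0)]=0. \tag{6}$$

Indeed, after $s_0$ cancels, the $k$-th term depends only on $(\xi_t,v_t)_{t\ge-k}$, $Z_{-k}$ and $\tilde Z_{-k}$. The last two are i.i.d. and independent of the first. Exchanging them changes the sign of the term.

**Two conditional bounds.** For $k\ge1$, the difference $y_k(x)-s_0$ does not involve $v_{-1}$. Neither does $\bar g_{k,i}$ when $k>m$. So every multiplier (4) is measurable with respect to $\mathcal F_{-1}$ and the paired record. Let $A$ be any such measurable multiplier supported in $\Lambda/2\le|\omega|\le4\Lambda$. Conditioning and Plancherel's identity give

$$
\begin{aligned}
|\mathbb E[\Delta(s_0)\cdot(A(D)f)(s_0)]|&\le\bar q\,\|\Delta\|\,\|f\|\,\mathbb E\|A\|_\infty,\\
|\mathbb E[\xi_0\cdot(A(D)f)(s_0)]|=\Big|\mathbb E\!\int\nu\cdot A(D)f\Big|&\le C\Lambda^{-\gamma}\|f\|\,(\mathbb E\|A\|_\infty^2)^{1/2}.
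\end{aligned} \tag{7}
$$

**Perturbation.** As a function of $\varphi_k$, the quantity $\zeta_k\varphi_k(x_i)/\|\varphi_k\|_*^2$ vanishes when $\|\varphi_k\|_*\le\Lambda^{-2\tau}$. It is therefore bounded and Lipschitz for $\|\cdot\|_*$, with both constants at most $Ce^{|x_i|}\Lambda^{4\tau}/\tau$.

We have $v_t^\pi-v_t=B\Delta(s_t)$, and all closed loops are 1-Lipschitz. So replacing $(\pi,\pi')$ by $(\pi_E,\pi'')$ changes $y_k(x)$ by at most $C\sum_{l=1}^k(|\Delta(s_{-l})|+\|\pi'-\pi''\|_\infty)$, uniformly in $x$. Since $\mathbb E|\Delta(s_t)|^2\le\bar q\|\Delta\|^2$ and $|\omega|\le4\Lambda$,

$$
\begin{aligned}
\|A^{\pi,\pi'}\|_\infty&\le\mathrm{poly}\cdot\Lambda^{4\tau},\\
\big(\mathbb E\|A^{\pi,\pi'}-A^{\pi_E,\pi''}\|_\infty^2\big)^{1/2}&\le\mathrm{poly}\cdot\Lambda^{1+4\tau}\big(\|\Delta\|+\|\pi'-\pi''\|_\infty\big).
\end{aligned} \tag{8}
$$

**Means.** Write $a_0-\pi(s_0)=\Delta(s_0)+\xi_0$ in (5) and subtract (6). With $\pi''=\pi'$, the bounds (7) and (8) give $|\mathbb E\Psi|\le\mathrm{poly}\cdot(1+\Lambda^{1-\gamma})\|\Delta\|$.

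For the last claim of the lemma, take $\pi''=\pi_E$. The $\xi_0$ term is at most $\mathrm{poly}\cdot\Lambda^{1+4\tau-\gamma}\|\Delta\|$. In the $\Delta$ term, replacing $A^{\pi,\pi'}$ by $A^\star$ costs $\mathrm{poly}\cdot\Lambda^{1+4\tau}\|\Delta\|^2$. Replacing $f$ by $\Delta/\|\Delta\|$ costs $\mathrm{poly}\cdot\Lambda^{4\tau}\epsilon$, because these functions are within $C\epsilon/\|\Delta\|$ in $L^2$.

**Second moment.** On $\{|\xi_0|\le\log n\}$, use $\mathbb E|(A(D)f)(s_0)|^2\le\bar q\,\mathbb E\|A\|_\infty^2$. On the complement, use $|A(D)f|\le Cn^{d/2}\|A\|_\infty$. By Assumption 1, $\mathbb E[(1+|\xi_0|^2)1\{|\xi_0|>\log n\}]$ decays faster than every power of $n$. ∎

### A.4 Most Lags Are Regular

In Sections A.4–A.6, all quantities refer to $\pi=\pi'=\pi_E$, so $y_k(s_{-k})=s_0$. For $\omega\ne0$, let $\psi_k=\varphi_k/\|\varphi_k\|_*$ and $e_k=|\nabla\varphi_k(s_{-k})|$. The map $y_k$ is $\lambda_+^k$-Lipschitz, and its image of the unit ball contains the ball of radius $\lambda_-^k$ about $y_k(0)$. Hence

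$$
e_0=|\omega|,\qquad \lambda_-\le e_{k+1}/e_k\le\lambda_+,\qquad \tfrac13|\omega|\lambda_-^k\le\|\varphi_k\|_*\le|\omega|\lambda_+^k. \tag{9}
$$

Let $\mathcal K_M$ be the set of locally Lipschitz $\psi$ with $\psi(0)=0$, $\|\psi\|_*=1$ and $|\nabla\psi(x)|\le M(1+|x|)^M$ almost everywhere. If $d=1$, also require that $\psi$ be monotone with $|\psi'(x)|\ge M^{-1}(1+|x|)^{-M}$. By Arzelà–Ascoli, $\mathcal K_M$ is compact for $\|\cdot\|_*$. Call lag $k$ *$M$-regular* if $\psi_k\in\mathcal K_M$ and $M^{-1}\le\|\varphi_k\|_*/e_k\le M$.

**Lemma A.1.** *For each $\varepsilon>0$ there is an $M$ such that, for all $\omega\neq0$ and $N\ge1$, the expected number of lags in $\{1,\dots,N\}$ that are not $M$-regular is at most $\varepsilon N$.*

*Proof.* Choose $M_0$ with $\mathbb P(|s_0|>M_0)\le\varepsilon/2$. If $d=1$, the chain rule gives

$$\big|\log(|\varphi_k'(x)|/e_k)\big|\le C\sum_{l\ge0}\min\{1,\lambda_+^l|x-s_{-k}|\}\le C\log(2+|x-s_{-k}|).$$

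So, for large $M$, every lag with $|s_{-k}|\le M_0$ is regular.

Now let $d>1$. Let $P_s$ be the Taylor polynomial of degree $r-1$ of a function $\varphi$ at $s$, and put

$$Y(\varphi,s)=\max_{1\le l<r}|\nabla^l\varphi(s)|,\qquad R(\varphi,s)=\sup_{x\ne s}\frac{|\nabla\varphi(x)-\nabla P_s(x)|}{|x-s|^{r-1}}.$$

Write $Y_k,R_k$ for their values at $(\varphi_k,s_{-k})$.

*Step 1: an inequality in the style of Lasota & Yorke (1973).* Up to a constant, $\varphi_{k+1}(x)=\varphi_k(G(x)+v_{-k-1})$. Split $\varphi_k$ into its Taylor polynomial at $s_{-k}$ and a remainder. After composition, the remainder has gradient at most $\lambda_+^rR_k|x-s_{-k-1}|^{r-1}$. The polynomial contributes at most $CY_k$ to each of $Y_{k+1}$ and $R_{k+1}$. For $R_{k+1}$ this follows from Taylor's theorem within distance 1, and from the growth of order $r-2$ of the gradient beyond distance 1. Therefore

$$R_{k+1}+Y_{k+1}\le\lambda_+^rR_k+CY_k .$$

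Let $L_k=\log((R_k+Y_k)/e_k)$, so $L_0=0$. Since $\lambda_+^r<\lambda_-$, there are positive constants $M_1,c_0,C_0$ such that $L_{k+1}\le L_k+C_0$ always, and $L_{k+1}\le L_k-c_0$ whenever $R_k>M_1Y_k$.

*Step 2: exceptional points are rare.* For $M_2\ge1$, let

$$E(\varphi)=\{s:\ R(\varphi,s)\le M_1Y(\varphi,s),\ \ Y(\varphi,s)>M_2|\nabla\varphi(s)|\}.$$

Take a cube of side $\delta=M_2^{-1/(r-1)}$ that meets $E(\varphi)$. In the intersection, choose $s$ at which $Y=Y(\varphi,s)$ is at least half of its supremum there. Every $s'$ in the intersection satisfies

$$|\nabla P_s(s')|\le2Y/M_2+CM_1Y\delta^{r-1}\le CY\delta^{r-1}.$$

By equivalence of norms on polynomials, the supremum of $|\nabla P_s|$ over the cube is at least $cY\delta^{r-2}$. So the intersection lies in the set where $|\nabla P_s|$ is at most $C\delta$ times its supremum. The relative volume of such a set tends to 0 with $\delta$, uniformly over polynomials of bounded degree. This holds because their unit sphere is compact and each member has a null zero set.

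Thus, for any fixed ball, the volume of its intersection with $E(\varphi)$ tends to 0 as $M_2\to\infty$, uniformly in $\varphi$.

Call $k$ *exceptional* if $s_{-k}\in E(\varphi_k)$. The function $\varphi_k$ is determined by $W_{-k}$. Let $p(s\mid w)$ be the conditional density from Assumption 4(b). For any $z>0$, stationarity bounds the probability that $k$ is exceptional by

$$\mathbb P(|s_0|>z)+\mathbb P(p(s_0\mid W_0)>z)+z\sup_\varphi\mathrm{vol}(E(\varphi)\cap\{|s|\le z\}).$$

Choose $z$ and then $M_2$ so that this is at most $\varepsilon/(2+2C_0/c_0)$.

*Step 3: counting.* Put $L^*=\log((M_1+1)M_2)$ and $V_k=(L_k-L^*-C_0)_+$. If $L_k\le L^*$, then $V_{k+1}=0$. If $L_k>L^*$ and $k$ is not exceptional, then $R_k>M_1Y_k$.

So at a nonexceptional lag $V$ does not increase, and it falls by at least $c_0$ if $V_k\ge c_0$. At an exceptional lag it rises by at most $C_0$. We have $V_0=0$ and $V\ge0$, and lag 0 is not exceptional. Hence the number of $k\le N$ with $V_k\ge c_0$ is at most $1+C_0/c_0$ times the number of exceptional $k\le N$. Its expectation is at most $\varepsilon N/2$.

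Finally, suppose that $V_k<c_0$ and $|s_{-k}|\le M_0$. Then $R_k+Y_k\le Ce_k$, so $|\nabla\varphi_k(x)|\le Ce_k(1+|x|)^{r-1}$ and $\|\varphi_k\|_*\le Ce_k$. Also $|\nabla\varphi_k(x)-\nabla\varphi_k(s_{-k})|\le Ce_k|x-s_{-k}|$ within distance 1 of $s_{-k}$. This forces an oscillation of at least $ce_k$ there, so $\|\varphi_k\|_*\ge ce_k$. The lag is therefore $M$-regular for a suitable constant $M$. ∎

### A.5 One Probe Works at All High Frequencies

**Lemma A.2.** *For each rational $\tau\in(0,1)$ there are a probe with that $\tau$ and a neighborhood $K'$ of $K$ such that, for all large $j$,*
$$\mathbb E[q(y)\,\mathrm{Re}A^\star(\omega)]\ge\chi_j(\omega)\qquad\text{for all }y\in K',\ \omega\in\mathbb R^d .$$

*Proof.* Since $\rho$ is continuous, there are $r_0,\rho_0>0$ with $\rho\ge\rho_0$ within distance $2r_0$ of $K$. Let $K'$ be the $r_0$-neighborhood of $K$. Fix $y\in K'$ and $\Lambda/2\le|\omega|\le4\Lambda$. All estimates below are uniform in these choices.

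By (9), $\zeta_k=0$ unless $cj\le k\le N:=\lceil Cj\rceil$. For any fixed probe and large $j$, we may therefore sum (4) over $1\le k\le N$. Write $A^\star=\chi_jA_0$ and $\Xi_k(\psi)=\sum_i\bar g_{k,i}\psi(x_i)$. Since $\omega\cdot(s_0-y_k(0))=\varphi_k(s_{-k})$,

$$\mathrm{Re}A_0=\sum_{k=1}^N\zeta_k\,\frac{\sin\varphi_k(s_{-k})}{\|\varphi_k\|_*}\,\Xi_k(\psi_k). \tag{10}$$

Let $b$ be a translate of a fixed Lipschitz probability density, supported within distance $r_1\le r_0$ of $y$. We choose $r_1$ in Step 3.

*Step 1: the ideal signal.* Define $S(w,\psi)=\mathrm{Var}_w(\mathbb E_w[\psi(s_0)\mid Z_0])$. We claim that

$$\mathbb E\Big[b(s_0)\sum_{k=1}^N\zeta_kS(W_{-k},\psi_k)\Big]\ge(c_2-o(1))N, \tag{11}$$

with $c_2>0$ independent of $r_1$.

By (9), for large $j$ at least $c_1N$ lags have $\Lambda^{-7\tau/4}\le e_k\le\Lambda^{-5\tau/4}$, where $c_1>0$ is deterministic. Put $\varepsilon=\rho_0c_1/(4\bar q)$ and take $M$ from Lemma A.1. For large $j$, each of these lags that is $M$-regular has $\zeta_k\ge1/4$.

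The function $S(w,\cdot)$ is continuous for $\|\cdot\|_*$. By Assumption 4(b) and compactness, $\Gamma(w)=\min_{\mathcal K_M}S(w,\cdot)$ is almost surely positive. Choose $S_0>0$ with $\mathbb P(\Gamma(W_0)<S_0)\le\varepsilon$. Let $I_1$ count the irregular lags up to $N$, and let $I_2$ count those with $\Gamma(W_{-k})<S_0$. The sum in (11) is at least $\frac{S_0}4(c_1N-I_1-I_2)$.

We have $\rho_0\le\mathbb Eb(s_0)\le\bar q$. Since $I_1$ is $\mathcal F_{-1}$-measurable, $\mathbb E[b(s_0)I_1]\le\bar q\varepsilon N$. The noise is ergodic by Assumption 1, so the $L^1$ ergodic theorem gives $\mathbb E[b(s_0)I_2]\le\bar q\varepsilon N+o(N)$. This proves (11) with $c_2=S_0\rho_0c_1/8$.

*Step 2: a probe that approximates the ideal signal.* Define $Q(w,\psi)=\mathbb E_w[\psi(s_0)\Xi_0(\psi)]$. We claim that there is a constant $C_2$ such that, for every $\delta>0$, some probe satisfies

$$
\mathbb E\sup_{\|\psi\|_*\le1}|\psi(s_0)\Xi_0(\psi)|^2\le C_2^2,\qquad
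\sum_{k=1}^N\mathbb E\,|Q-S|(W_{-k},\psi_k)\le\delta N \tag{12}
$$

for all $\omega$ and $N$.

Take $\varepsilon'\in(0,1)$ and the corresponding $M'$ from Lemma A.1. Quantize $s_0$ to a variable $X$ with finitely many rational values $x_i$ and with $|X|\le|s_0|+1$. By dominated convergence we can arrange that
$$\mathbb E\sup_{\psi\in\mathcal K_{M'}}|\psi(s_0)-\psi(X)|^2\le\varepsilon'.$$

Let $g_i^*=\mathbb P(X=x_i\mid Z_0,W_0)$. By martingale convergence and density of the dictionary, there are $m$ and $g_i$ such that $\sum_ie^{|x_i|}|g_i-g_i^*|$ has $L^4$ norm at most $\varepsilon'$. For $\|\psi\|_*\le1$, this variable dominates the difference between $\sum_ig_i\psi(x_i)$ and $\mathbb E[\psi(X)\mid Z_0,W_0]$. The pairs $(Z_0,W_0)$ and $(\tilde Z_0,W_0)$ have the same law. The first bound in (12) now follows from the exponential moments of $s_0$, with $C_2$ independent of $\varepsilon'$.

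With $g_i^*$ in place of $g_i$, the quantity $Q(w,\psi)$ would equal
$$\mathrm{Cov}_w\big(\mathbb E_w[\psi(s_0)\mid Z_0],\ \mathbb E_w[\psi(X)\mid Z_0]\big).$$
Cauchy–Schwarz therefore gives $\mathbb E\sup_{\mathcal K_{M'}}|Q-S|(W_0,\cdot)\le C\sqrt{\varepsilon'}$, which controls the $M'$-regular lags. On the whole unit ball, $|Q|+S$ has an envelope whose second moment is bounded independently of $\varepsilon'$. By Cauchy–Schwarz and Lemma A.1, the other lags contribute at most $C\sqrt{\varepsilon'}N$. Taking $\varepsilon'$ small proves (12).

*Step 3: conclusion.* Choose $r_1$ with $\bar qC_2r_1\le c_2/4$. Then choose the probe of Step 2 with $\delta=c_2/(4\|b\|_\infty)$.

We have $|\sin x-x|\le x^2$, and $\|\varphi_k\|_*\le\Lambda^{-\tau}$ whenever $\zeta_k>0$. So (10) equals $\sum_k\zeta_k\psi_k(s_{-k})\Xi_k(\psi_k)$ up to an $L^1$ error of $O(N\Lambda^{-\tau})$.

Multiply by $b(s_0)$ and take expectations. In the $k$-th term, replacing $b(s_0)$ by $b(y_k(0))$ costs $O(\lambda_+^k)$, because $|s_0-y_k(0)|\le\lambda_+^k|s_{-k}|$. The variables $y_k(0)$, $\zeta_k$ and $\psi_k$ are functions of $W_{-k}$. Condition on $W_{-k}$, and then restore $b(s_0)$ at the same cost. By (11) and (12),

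$$\mathbb E[b(s_0)\mathrm{Re}A_0]=\mathbb E\Big[b(s_0)\sum_k\zeta_kQ(W_{-k},\psi_k)\Big]+o(N)\ge\big(\tfrac34c_2-o(1)\big)N .$$

Let $\sigma(x)=\mathbb E[q(x)\mathrm{Re}A_0]$. By the measurability noted in A.3, the left side above equals $\int b\sigma$. By (10), (12) and $|\sin x|\le|x|$, the function $\sigma$ is $\bar qC_2N$-Lipschitz. Hence $\sigma(y)\ge(c_2/2-o(1))N\ge1$ for large $j$. ∎

### A.6 Proof of Lemma 5.3

We use the wave packet proof of Gårding's inequality (Córdoba & Fefferman, 1978), with the needed estimates written out. Let $\theta$ be smooth, real and even, supported in the unit ball, with $\|\theta\|=1$. Put $\theta_\ell=\ell^{-d/2}\theta(\cdot/\ell)$ and

$$\mathcal Vu(y,\omega)=(2\pi)^{-d/2}\int u(x)\theta_\ell(x-y)e^{-\mathrm i\omega\cdot x}dx .$$

This is an isometry into $L^2(\mathbb R^{2d})$. Plancherel's identity in $\omega$ and in $y$, respectively, gives

$$
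\begin{aligned}
\|\mathcal V(qu)-q(y)\mathcal Vu\|^2&=\iint|u(x)|^2|q(x)-q(y)|^2\theta_\ell(x-y)^2\le\ell^2\,\mathrm{Lip}(q)^2\|u\|^2,\\
\|\mathcal V(A(D)u)-A(\omega)\mathcal Vu\|^2&=\iint|\hat u(\omega')|^2|A(\omega')-A(\omega)|^2|\hat\theta_\ell(\omega-\omega')|^2\le C\ell^{-2}\,\mathrm{Lip}(A)^2\|u\|^2 .
\end{aligned}
$$

Consequently,

$$
\Big|\int q\,u\cdot A(D)u-\iint q(y)A(\omega)|\mathcal Vu|^2\Big|\le C\big(\ell\,\mathrm{Lip}(q)\|A\|_\infty+\ell^{-1}\|q\|_\infty\mathrm{Lip}(A)\big)\|u\|^2. \tag{13}
$$

Fix the probe of Lemma A.2. Then $\mathrm{poly}\le C\Lambda^\tau$, so (8) gives $\|A^\star\|_\infty\le C\Lambda^{5\tau}$.

By (9), the $k$-th term of $A^\star$ vanishes identically unless $\lambda_-^k\le6/\Lambda$. In that case $\lambda_+^k\le C\Lambda^{-\mu}$. The map $\omega\mapsto\varphi_k$ is $\lambda_+^k$-Lipschitz for $\|\cdot\|_*$. The exponential in (4) is $\lambda_+^k|s_{-k}|$-Lipschitz, and $\mathrm{Lip}(\chi_j)\le C/\Lambda$. Hence $\mathbb E\,\mathrm{Lip}(A^\star)\le C\Lambda^{5\tau-\mu}$.

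Take $\ell=\Lambda^{-\mu/2}$. For large $j$, $\mathcal Vu(y,\omega)$ vanishes unless $y\in K'$. Take real parts and expectations in (13) and apply Lemma A.2:

$$\mathcal E(u)\ge\iint\chi_j(\omega)|\mathcal Vu|^2-C\Lambda^{5\tau-\mu/2}\|u\|^2 .$$

Finally, apply (13) with $q=1$ and $A=\chi_j$. The double integral is within $C\Lambda^{\mu/2-1}\|u\|^2\le C\Lambda^{-\mu/2}\|u\|^2$ of $\int\chi_j|\hat u|^2$. ∎

### A.7 Proof of Theorem 5.1

**Low frequencies.** For each radius $z$ there are finitely many dictionary functions $g_1,\dots,g_l$ and a constant $C$ such that every $u\in L^2$ vanishing outside $K$ satisfies

$$\int_{|\omega|\le z}|\hat u|^2\le C\max_{i\le l}|\mathbb E[g_i(Z_0)u(s_0)]|^2+\tfrac14\|u\|^2. \tag{14}$$

This is Ehrling's compactness argument. Suppose that (14) fails for every $l$ with $C=l$ and the first $l$ dictionary functions. Take counterexamples $u_l$ of unit norm and a weak limit point $u$. Then $\mathbb E[g(Z_0)u(s_0)]=0$ for every dictionary function $g$, so $u=0$ by Assumption 4(a). Along the subsequence, $\hat u_l\to0$ pointwise and boundedly. The left side of (14) tends to 0 although it exceeds $1/4$, a contradiction.

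**Estimation.** For $n'$ i.i.d. variables of variance at most $\sigma^2$, median-of-means with $\lceil8\ln(1/\delta)\rceil\le n'$ blocks errs by at most $C\sigma\sqrt{\ln(1/\delta)/n'}$ with probability at least $1-\delta$ (Lugosi & Mendelson, 2019). Here $N_{\rm test}\le C|\Pi_n|^2\log^2n$, so the number of blocks is $O(n\epsilon_n^2+\log n)=o(n)$. By Lemma 5.2 and a union bound, with probability at least $1-1/n$ all estimates are within $\epsilon_n\log^Cn$ of their means. We work on this event.

Choose $\pi^\circ\in\Pi_n$ with $\|\pi^\circ-\pi_E\|_\infty\le\epsilon_n$. Its replay tests have means at most $\epsilon_n\log^Cn$ in absolute value, by Lemma 5.2. So do its coarse tests, because $\mathbb E[g(Z_0)\xi_0]=0$. By the definition of $\hat\pi$, all tests of $\hat\pi$ have means at most $\delta_n:=\epsilon_n\log^Cn$ in absolute value, for a larger $C$.

**Combining the frequencies.** Let $\Delta=\pi_E-\hat\pi$, and suppose that $\|\Delta\|>n^\alpha\epsilon_n$. For large $n$ this implies $\hat\pi\ne\pi^\circ$. Put $c_3=\min\{\gamma-1,\mu/2\}$. Fix a rational $0<\tau<\min\{c_3/10,\alpha/2\}$ and the probe of Lemma 5.3. The algorithm includes this probe for large $n$.

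The $C^2$ bound gives $\int_{|\omega|>z}|\hat\Delta|^2\le Cz^{-4}$. So, for a large constant $C_3$, the frequencies above $z_n=C_3\|\Delta\|^{-1/2}\le C_3n^{1/4}$ carry at most $\|\Delta\|^2/4$.

For $\Lambda=2^j\le z_n$ we have $\Lambda\|\Delta\|\le C/\Lambda$. Apply Lemmas 5.2 and 5.3 with challenger $\pi^\circ$. For $j$ above a fixed threshold,

$$\frac1{\|\Delta\|^2}\int_{\Lambda\le|\omega|\le2\Lambda}|\hat\Delta|^2\le C\Lambda^{5\tau}\frac{\delta_n}{\|\Delta\|}+C\Lambda^{-c_3/2}.$$

Choose $j_0$ above that threshold, independently of $n$, so that the second terms sum to at most $1/4$ over $j\ge j_0$. The first terms sum to at most $Cn^{5\tau/4-\alpha}\log^Cn=o(1)$.

Finally, (14) with $z=2^{j_0}$ shows that the remaining frequencies carry at most $(1/4+o(1))\|\Delta\|^2$. Adding the three ranges gives $1\le3/4+o(1)$, with a deterministic $o(1)$. This is impossible for large $n$.

Bounded sets of $C^\beta$ functions supported in $K$ have supremum-norm entropy $O(\epsilon^{-d/\beta})$ (Kolmogorov & Tikhomirov, 1959). So $\epsilon_n=n^{-\beta/(2\beta+d)}$ is admissible. ∎

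### A.8 Proof of Corollary 5.4

Condition on the training data and drive both policies with the same noise. Let $s'_t$ be the learner's states, with $s_0'=s_0$. For $t\ge1$, the state $s_t'$ is $v_{t-1}$ plus an $\mathcal F_{t-1}$-measurable vector. So every $s'_t$ has density at most $\bar q$, and $\mathbb E|\Delta(s_t')|\le\sqrt{\bar q}\,\|\Delta\|$. Moreover,

$$|s'_{t+1}-s_{t+1}|\le\lambda_+|s_t'-s_t|+|B\Delta(s_t')|,\qquad |a_t'-a_t|\le\mathrm{Lip}(\pi_E)|s_t'-s_t|+|\Delta(s_t')|.$$

Both expected differences are therefore at most $C\|\Delta\|$, uniformly in $t$. Summing the Lipschitz rewards proves the claim. ∎

### A.9 Proof of Theorem 6.1

**Perturbations.** Let $p$ be the standard Gaussian density. For $N=2^i$ with $i\ge1$, place $N+1$ disjoint rescaled copies of a smooth bump in $[0,1]$. Some nonzero linear combination $\Delta_i$ of them is orthogonal to all polynomials of degree less than $N$. Scale it so that its largest coefficient has magnitude $c_0N^{-\beta-1/4}$, where $c_0$ is small. Then

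$$\|\Delta_i\|_{C^\beta}\le Cc_0N^{-1/4},\qquad\|\Delta_i\|\ge cN^{-\beta-3/4},\qquad\|\Delta_i*p\|_\infty\le\frac{\|p^{(N)}\|_\infty}{N!}\le\frac1{\sqrt{N!}}.$$

The last two inequalities follow from Taylor's theorem and Fourier inversion. For $\vartheta\in\{0,1\}^{\mathbb N}$, put $\Delta_\vartheta=\sum_i\vartheta_i\Delta_i$ and $h_\vartheta=\Delta_\vartheta*p$. For small $c_0$, both are $1/8$-Lipschitz.

**Instances.** Let $F=0$, $B=1$, $\eta=0$ and $\pi_E(s)=s/2+\Delta_\vartheta(s)$. With i.i.d. standard Gaussian $u_t$, take the stationary solution of

$$s_t=z_t+u_{t-1},\qquad z_{t+1}=s_t/2+h_\vartheta(z_t),$$

and set $\xi_t=u_t+h_\vartheta(z_t)-\Delta_\vartheta(s_t)$. This noise is a fixed function of the innovations, and (3) holds.

The recursions contract, so $\mathcal F_t=\sigma(s_i:i\le t)=\sigma(u_i:i<t)$. The variable $z_0$ is $\mathcal F_{-1}$-measurable and has a positive density. Therefore

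$$\mathbb E[\xi_0\mid Z_0]=h_\vartheta(z_0)-(\Delta_\vartheta*p)(z_0)=0 .$$

Also $q=p(\cdot-z_0)$ and $\nu=q\,(h_\vartheta(z_0)-\Delta_\vartheta)$. This gives Assumption 3, and injectivity of Gaussian convolution gives 4(a). Assumption 2 and the moment conditions are immediate.

**Indistinguishability.** Let $\vartheta$ and $\vartheta'$ differ only in coordinate $i$, and take $n=2^N$. Couple the two initial values $z_{-T}$ through the same innovations. By contraction they differ by at most $C/\sqrt{N!}$.

Given these values, each new state is Gaussian with unit variance. Along any common path, the two conditional means differ by at most $C/\sqrt{N!}$. The chain rule and convexity bound the Kullback–Leibler divergence between the two datasets by $Cn^2/N!$, which tends to 0. For large $i$, the two experts are more than $2N^{-\beta-1}=2(\log n)^{-\beta-1}$ apart.

Let $P_i(\vartheta)$ be the probability that the learner errs by at least $(\log n)^{-\beta-1}$ at this $n$. Pinsker's inequality gives $P_i(\vartheta)+P_i(\vartheta')\ge1-o(1)$, uniformly in $\vartheta$. Draw $\vartheta$ by fair coin flips. Then $\mathbb EP_i(\vartheta)\ge1/2-o(1)$, and the reverse Fatou lemma gives $\mathbb E\limsup_iP_i(\vartheta)\ge1/2$. Hence some fixed $\vartheta$ has $\limsup_iP_i(\vartheta)\ge1/2$. ∎
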